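# Convolutional Sparse Coding with an Arbitrary Dictionary: Optimal Inference in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that shift invariance alone makes optimal sparse coding subexponential. A signal of length $T$ is generated by convolving independent activations with known filters and adding noise. For every dictionary, every square-integrable law of the activations and every noise level, our algorithm samples the posterior law of the code, up to a prescribed total variation error, in time $\exp(\tilde O(T^{3/4}))$. The filters need not be incoherent or random, and they may be as long as the signal. The previous general method, dynamic programming on a trellis, is exponential in the filter length. For long signals, a sliding version matches every decoder with decision delay $R$, up to a factor 2 in error probability, at a cost of $\exp(\tilde O(R^{3/4}))$ per sample. The results also hold for every convolutional code over a finite ring $\mathbb Z_\nu$. The exponent $3/4$ cannot be replaced by $o(1)$ if learning parity with noise is subexponentially hard.

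## 1. Convolutional Representation without Assumptions on the Dictionary

Convolutional sparse coding explains a recording as a superposition of shifted copies of a few patterns of length $W$. The task is to find where each pattern occurs and with which amplitude. The usual approach minimizes an $\ell_1$-penalized cost. Moreau, Oudre and Vayatis (2017) showed how to distribute this minimization over a long signal, and Moreau and Gramfort (2019) treated images.

Whether the minimizer is the right code is a separate question. The guarantees of Papyan, Sulam and Elad (2017) require weak correlations between all shifted patterns. The smooth patterns that represent natural data violate this requirement (Simon and Elad, 2019). Message passing reaches the statistical limit for specially designed random matrices (Donoho, Javanmard and Montanari, 2011), and it has been analyzed for random convolutions with many channels (Daniels et al., 2022). Neither result applies to a given dictionary.

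For a given dictionary, optimal decisions are read from the posterior law of the code. The classical way to compute it is dynamic programming over the last $W-1$ activations (Viterbi, 1967; Forney, 1972; Bahl et al., 1974). At a fixed density of activations, this takes $2^{\Omega(W)}$ operations. We know of no earlier method that is optimal for all dictionaries and runs in time $\exp(W^{1-c})$, even when $T$ is a fixed multiple of $W$.

This paper gives such a method, called Shared-Predictor Sampling (SHARP). It uses the convolutional structure in two ways. By shift invariance, a procedure that predicts an activation well at one position does so at all earlier positions. By linearity, a procedure that works on a constant fraction of signals can be made to work on almost all of them. Balancing the two gives the exponent $3/4$. The result concerns asymptotic complexity, and we make no claim of practical efficiency.

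Section 2 describes the algorithm. Section 3 states its guarantees and a conditional lower bound. Complete proofs are in the appendices.

## 2. Shared-Predictor Sampling (SHARP)

**Notations.** Sequences are indexed from 0, and $u_{<i}=(u[0],\dots,u[i-1])$. The number of nonzero entries of $u$ is $|u|$. Logarithms are natural, and TV is the total variation distance. Running times count arithmetic operations and random draws. Constants in $O(\cdot)$ are absolute.

### 2.1 Posterior Sampling for Convolutional Sparse Coding

**The model.** A dictionary of $K$ patterns with $P$ channels is a sequence of matrices $D[0],\dots,D[W-1]\in\mathbb R^{P\times K}$. The activations $Z[0],\dots,Z[T-1]\in\mathbb R^K$ are independent with a common law $\pi$, and $Z[t]=0$ for $t<0$. We observe

$$X[t]=\sum_{\tau=0}^{W-1}D[\tau]Z[t-\tau]+\sigma\xi[t],\qquad 0\le t<T,\tag{1}$$

where $\xi$ is standard Gaussian white noise and $\sigma>0$. We may assume $W\le T$. The algorithm knows $D$ and $\sigma$. It can evaluate the probability of a box under $\pi$ or the Gaussian law, and it can sample from $\pi$ conditioned on a box. Set

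$$\kappa=K+P+\|D\|_1+\mathbb E\|Z[0]\|^2+\sigma+\sigma^{-1},$$

where $\|D\|_1$ is the sum of the absolute values of all taps.

A randomized algorithm $X\mapsto Z'$ is a *sampler of accuracy $\delta$* if the laws of $(Z',X)$ and $(Z,X)$ are within $\delta$ in TV. Equivalently, the expected TV distance between the law of the output and the posterior is at most $\delta$.

**The finite model.** Rounding reduces (1) to the following problem (Appendix D.2). Let $\mathbb G$ and $\mathbb G'$ be finite abelian groups with $q=|\mathbb G|\ge2$, and let $F_\tau:\mathbb G\to\mathbb G'$ be homomorphisms. For a sequence $u$ of any length $m$, put

$$f(u)[t]=\sum_{\tau=0}^tF_\tau u[t-\tau],\qquad 0\le t<m.$$

We observe $X=f(U)$ with $U\sim\mu^{\otimes m}$. The symbol $U[t]$ contains both the activations and the noise at time $t$. We call $m$ the *horizon* and write $p_m$ for the law of $X$.

Fix $T$ and $\delta\in(0,1/2]$, and set

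$$\Lambda=\log(4Tq/\delta),\qquad \varepsilon_0=2e^{-2\Lambda}\le 1/32.$$

The algorithm first mixes $\mu$ with the uniform law, with weight $\delta/(4T)$. Appendix D.1 accounts for this change. Until then, $\mu$ denotes the mixture, so $\min\mu\ge e^{-\Lambda}$.

Let $x$ have length $m$ and let $w\in\mathbb G^i$. We say that $w$ *fits* $x$ if the first $i$ entries of $x-f(w,0,\dots,0)$ vanish. The *residual* $x\ominus w$ consists of the last $m-i$ entries of this difference. By linearity and shift invariance, $X\ominus U_{<i}=f(U[i],\dots,U[m-1])$. Writing $\mu(w)=\prod_j\mu(w[j])$, we get

$$\mathbb P(U_{<i}=w,\ X=x)=\mu(w)\,\mathbf 1\{w\text{ fits }x\}\,p_{m-i}(x\ominus w).\tag{2}$$

### 2.2 Likelihood Estimation with Shared Predictors

The algorithm builds two kinds of randomized procedures. Every call to one of them uses fresh randomness.

An *estimator at horizon $m$* returns a number $V(x)\ge0$ with $\mathbb EV(x)\le p_m(x)$ for every $x$.

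A *predictor at horizon $m$* returns a positive probability vector $Q(x)$ on $\mathbb G$, its guess for the first symbol. Its loss is

$$\mathcal L(Q)=-\mathbb E\log Q(X)(U[0])\ge0.$$

A predictor can be applied to a longer signal by truncating that signal. Since $f$ is causal, **its loss does not change**.

**Rollouts.** Let $V$ be an estimator at horizon $m$. For $0\le i<k$, let $Q_i$ be a predictor at horizon $m+k-i$.

> **Algorithm 1 (Rollout).** Input: $x$ of length $m+k$.
> 1. For $i=0,\dots,k-1$, compute $\rho_i=Q_i(x\ominus w_{<i})$ and draw $w[i]\sim\rho_i$.
> 2. Return $\displaystyle\Omega(x)=\mathbf 1\{w\text{ fits }x\}\,V(x\ominus w)\prod_{i<k}\frac{\mu(w[i])}{\rho_i(w[i])}$.

Given the random seeds of the predictors, the path $w$ has probability $\prod_i\rho_i(w[i])$. By (2), $\Omega$ is therefore an estimator at horizon $m+k$, whatever the predictors are.

The *guided rollout* $\Omega^*$ is the same computation on $X=f(U)$, with $w[i]=U[i]$ in place of a random draw. Given a threshold $\theta$, a rollout *succeeds* if its value is at least $e^\theta$.

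**Improvement.** Each predictor can be tilted towards the symbols from which rollouts succeed.

> **Algorithm 2 (Improved predictor $Q_i'$).** Input: $y$ of length $m+k-i$.
> 1. Draw $a\sim\mu^{\otimes i}$ and set $x=f(a,0,\dots,0)+(0^i,y)$, so that $x\ominus a=y$.
> 2. Run the first $i$ steps of a rollout on $x$ with $w_{<i}=a$ imposed. Compute $\rho_i=Q_i(y)$.
> 3. For each $u\in\mathbb G$, impose $w[i]=u$ and complete this rollout $64k^2$ times. Let $\hat v(u)$ be the fraction of successes.
> 4. Return the probability vector proportional to $\rho_i(u)(1+\hat v(u))$.

An *improvement* replaces all the $Q_i$ by the $Q_i'$ simultaneously.

**Amplification.** Let $r=\lceil2\sqrt{T\Lambda}\rceil$ and $J=\lceil16\Lambda\rceil$. For every $e\in\mathbb G^{m+k}$ with $|e|\le r$, run $J$ rollouts on $x+f(e)$. Define $V^+(x)$ as $\exp(-r\Lambda)$ times the average of all the values obtained. Lemma A.3 shows that $V^+$ is an estimator.

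**Stages.** To reach a horizon $m\le T$, split $m$ into $N\le2T^{1/4}$ lengths $k_1,\dots,k_N\le\bar k=\lceil T^{3/4}\rceil$. A *schedule* is a list of integers $(n_j,\theta_j)_{j\le N}$ such that

$$n_j\ge0,\qquad \sum_jn_j\le8\bar k\Lambda,\qquad|\theta_j|\le C_0T\Lambda^2,$$

where $C_0$ is a large absolute constant.

> **Algorithm 3 (Estimator for one schedule).** Start with $V=1$ at horizon 0 and with the uniform predictor $Q$. For $j=1,\dots,N$:
> 1. Set $Q_0=\dots=Q_{k_j-1}=Q$.
> 2. Make $n_j$ improvements with threshold $\theta_j$.
> 3. Replace $V$ by $V^+$.
> 4. Replace $Q$ by the predictor that calls $Q_i$ for a uniformly random $i<k_j$.

Let $V_m$ be the average, over all schedules, of the resulting estimators. Set $V_0=1$.

### 2.3 From Likelihoods to Samples

Given $x$ of length $T$, give each prefix $w$ of length $t$ the score

$$s(w)=\mu(w)\,\mathbf 1\{w\text{ fits }x\}\,V_{T-t}(x\ominus w).$$

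Scores are evaluated only when needed. Let $M=e^\Delta(8T/\delta)^2$, with $\Delta$ from Proposition 2 below.

> **Algorithm 4 (SHARP).** Start with a list containing the empty prefix, with weight $\omega=1$. For $t=1,\dots,T$:
> 1. Replace each prefix by its $q$ children, which inherit its weight. Let $S_t=\sum_w\omega(w)s(w)$.
> 2. Keep each child independently with probability $\min(1,M\omega(w)s(w)/S_t)$, and divide its weight by this probability. Children of score zero are discarded.
>
> Return an element of the final list with probability proportional to $\omega s$.

If a pruned list is empty or has more than $8TM/\delta$ elements, the algorithm stops and returns zero.

**Long signals.** The sliding version, SHARP$_R$, chooses $Z'[0],Z'[1],\dots$ in order. At time $t$, it subtracts the contribution of $Z'_{<t}$ from $X$. It then runs SHARP with accuracy $\delta/T$ on the samples in $[t,\min(t+R,T))$ and keeps the first activation returned.

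### 2.4 Discussion

Several ingredients are borrowed.

- Turning a distinguisher into a next-symbol predictor goes back to Yao (1982). Its form for logarithmic loss is developed by Vadhan and Zheng (2012).
- Algorithm 2 is a soft version of policy improvement by rollouts (Bertsekas, Tsitsiklis and Wu, 1997).
- Amplification rests on the blowing-up lemma of Ahlswede, Gács and Körner (1976).
- Converting rough counts into accurate samples is the idea of Sinclair and Jerrum (1989). Our pruning rule is close to that of Fearnhead and Clifford (2003).

The new point is that all improvements, at all positions, are charged to a single loss bounded by $\log q$. Amplification prevents the remaining failures from accumulating.

Sequential decoding (Fano, 1963) and spatial coupling (Kudekar, Richardson and Urbanke, 2012) also work inwards from a boundary. Their analyses use distance properties of the code or a recursion that describes a random ensemble. Ours uses neither.

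Shift invariance is essential. A causal linear system with time-varying coefficients can contain an instance of learning parity with noise of dimension proportional to $T$. No algorithm of time $\exp(T^{1-c})$ is known for that problem.

The boundary conditions also matter. In (1), the recording starts from silence and stops while activations continue. Moreau, Oudre and Vayatis also observe the $W-1$ samples $X^\circ$ that follow the last activation, and our theorems concern the posterior without them. For denoising, the loss is small on average over the noise level. Let $\mathrm{ex}(b)$ be the reduction, due to $X^\circ$, in the optimal total squared error for the clean part of (1) when its noise variance is $1/b$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) gives

$$\int_0^\infty\mathrm{ex}(b)\,db\le2I(Z;X^\circ)\le PW\log(1+v/\sigma^2),$$

where $v$ bounds the variance of a clean sample and $\sigma^2$ is the noise variance of $X^\circ$. Per sample, this is of order $W/T$.

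## 3. Properties of SHARP

**Accuracy of the likelihood estimate.** If guided rollouts succeed and ordinary rollouts do not, an improvement makes definite progress.

**Proposition 1.** *If $\mathbb P(\Omega^*\ge e^\theta)\ge3/4$ and $\mathbb P(\Omega(X)\ge e^\theta)<1/4$, then*

$$\sum_{i<k}\mathcal L(Q_i')\le\sum_{i<k}\mathcal L(Q_i)-\frac18 .$$

The proof is in Appendix B. The gain per position is of order $1/k$. A hybrid argument in total variation would give only $1/k^2$, which is too small to yield a subexponential bound.

**Proposition 2.** *There is $\Delta=O(T^{3/4}\Lambda^2)$ such that, for every $m\le T$, the estimator $V_m$ runs in time $\exp(O(T^{3/4}\Lambda^2))$ and*

$$\mathbb P\big(V_m(X)\ge e^{-\Delta}p_m(X)\big)\ge1-2\varepsilon_0,\qquad X\sim p_m.$$

*Proof sketch.* The full proof is in Appendix C. Guided rollouts succeed whatever the predictors are. In each stage, we make improvements until ordinary rollouts succeed with probability $1/4$. The predictor is passed from stage to stage, so there are $O(\bar k\log q)$ improvements in total. Each multiplies the running time by a polynomial. Each of the roughly $T/\bar k$ amplifications multiplies it by $\exp(\tilde O(\sqrt T))$. The exponent is thus $\tilde O(\bar k+T^{3/2}/\bar k)$. ∎

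**Optimality of SHARP.** The main result follows.

**Theorem 1.** *Let $\delta\in(0,1/2]$.*

*(i) For every finite model, SHARP is a sampler of accuracy $\delta$ with running time $\exp(O(T^{3/4}\log^2(Tq/\delta)))$.*

*(ii) For every dictionary, every $\pi$ with a finite second moment and every $\sigma>0$, it gives a sampler of accuracy $\delta$ for model (1), with running time*

$$\exp\Big(O\big((K+P)^2\,T^{3/4}\log^2(\kappa T/\delta)\big)\Big).$$

The proof is in Appendix D. The dictionary and the noise level enter only through a logarithm. Suppose that $K$, $P$ and the ratio $W/T$ are fixed, and that $\kappa$ and $1/\delta$ are polynomial in $W$. The running time is then $\exp(O(W^{3/4}\log^2W))$. It remains $2^{o(W)}$ for $T\le W^{4/3-c}$, for any fixed $c>0$.

**Corollary 1.** *Within the same time bound, the following holds.*

*(i) For any efficiently computable $\varphi$ with values in $[0,1]$, the posterior mean $\mathbb E[\varphi(Z)\mid X]$ can be computed within $\delta$ with probability $1-\delta$.*

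*(ii) If some rule $\hat Z(X)$, of any complexity, equals $Z$ with probability $1-\varepsilon$, then SHARP returns $Z$ with probability at least $1-2\varepsilon-\delta$. The same holds for any function of the code, such as its support on an interval.*

*Proof.* For (i), average $O(\delta^{-3})$ runs of accuracy $c\delta^4$, with $c$ a small constant, and apply Chebyshev's inequality. For (ii), use $\mathbb P(Z'\ne\hat Z)\le\mathbb P(Z\ne\hat Z)+\delta$. ∎

**Long signals.** Trellis decoders are commonly run with a decision delay of a few filter lengths. SHARP$_R$ competes with every method of delay $R$, whatever the length of the signal. The price of this delay is measured by

$$e_R=\sum_{t<T}\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(Z[t]\mid Z_{<t},X),\ \mathrm{Law}(Z[t]\mid Z_{<t},X_{<t+R})\Big).$$

**Theorem 2.** *For $R\le T$, SHARP$_R$ runs in time $T\exp(O((K+P)^2R^{3/4}\log^2(\kappa T/\delta)))$ and has the following properties.*

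*(i) It is a sampler of accuracy $e_R+\delta$.*

*(ii) Suppose that some rule, which decides each $Z[t]$ from $X_{<t+R}$, recovers all of $Z[0],\dots,Z[T-R]$ with probability $1-\varepsilon$. Then SHARP$_R$ recovers them with probability at least $1-2\varepsilon-\delta$.*

The proof is in Appendix E and applies unchanged to the finite model. In particular, for any convolutional code with independent input symbols and additive noise, the error probability of the best decoder of delay $R$ is attained within a factor 2, plus $\delta$, at a cost of $\exp(\tilde O(R^{3/4}))$ per symbol.

**Limit of the speedup.** In *learning parity with noise* (LPN), one receives polynomially many pairs $(a_i,b_i)$ with $a_i$ uniform in $\mathbb F_2^d$. Either the $b_i$ are uniform, or $b_i=\langle a_i,s\rangle+\mathrm{Bernoulli}(1/8)$ for a uniform secret $s$. The task is to decide which. Even with unrestricted samples, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(d/\log d)}$, and time $\exp(d^{o(1)})$ is believed to be impossible.

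**Theorem 3.** *There is a constant $C$ with the following property. Suppose that model (1), with $K=3$, $P=2$ and $\kappa\le T^C$, has a sampler of accuracy $T^{-C}$ that runs in time $\exp(T^{o(1)})$ for all $D,\pi,\sigma$. Then LPN can be solved with probability $1-o(1)$ in time $\exp(d^{o(1)})$.*

*Proof sketch.* The full proof is in Appendix F. Unknown bits and exact parity equations arrive at equal rates, and noisy equations arrive rarely. The number of undetermined bits follows a random walk. During an excursion of this walk, the noisy equations form an LPN instance. ∎

Under this assumption, the complexity of posterior sampling for arbitrary dictionaries is $\exp(T^{\Theta(1)})$, with an exponent bounded away from both 0 and 1.

## 4. Conclusion

Optimal inference in convolutional sparse coding does not require exponential time, however coherent the dictionary is. The proof uses only linearity, causality, shift invariance and the independence of the activations.

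Three questions remain open. The first is the true exponent, since Theorem 3 gives only a small positive lower bound. The second is whether, for signals much longer than $W^{4/3}$, the restriction on the delay can be dropped when only a near-optimal risk is required. The third concerns images. Our result covers an image read as a single raster line, but a rectangular boundary breaks the sharing of predictors between positions.

## A. Intermediate Results

We use the inequality of McDiarmid (1989). If a function $g$ of at most $T$ independent variables changes by at most $c$ when one variable changes, then each tail of $g-\mathbb Eg$ beyond $t$ has probability at most $\exp(-2t^2/(Tc^2))$.

All horizons below are at most $T$. Let $H_m$ be the entropy of $p_m$, and set $B=\sqrt T\Lambda^{3/2}$. An estimator $V$ at horizon $m$ has *defect* $\Gamma$ if

$$\mathbb P\big(\log V(X)\ge-H_m-\Gamma\big)\ge1-\varepsilon_0.$$

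**Lemma A.1.** *For all $x$ and $e$, we have $p_m(x+f(e))\le\exp(\Lambda|e|)\,p_m(x)$. Moreover, $\mathbb P(|\log p_m(X)+H_m|>B)\le\varepsilon_0$.*

*Proof.* The map $u\mapsto u-e$ is a bijection from the preimages of $x+f(e)$ to those of $x$. Since $\min\mu\ge\exp(-\Lambda)$, we have $\mu(u-e)\ge\exp(-\Lambda|e|)\mu(u)$. This proves the first claim. It follows that $\log p_m(f(u))$ changes by at most $\Lambda$ when one symbol changes. McDiarmid's inequality gives the second claim. ∎

**Lemma A.2.** *If $V$ has defect $\Gamma$ and $\theta\le-H_{m+k}-\Gamma-2B-3$, then $\mathbb P(\Omega^*\ge e^\theta)\ge3/4$ for every choice of predictors.*

*Proof.* Given $X$ and the seeds of the predictors, $\rho(w)=\prod_i\rho_i(w[i])$ is a probability law on $\mathbb G^k$. Let $a(w)=\mathbb P(U_{<k}=w\mid X)$. The seeds are independent of $U$, so

$$\mathbb E\big[\rho(U_{<k})/a(U_{<k})\big]\le1.$$

By Markov's inequality, this ratio is at most $e^3$ with probability at least $1-e^{-3}$.

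Put $Y=X\ominus U_{<k}$, which has law $p_m$. By (2), $\mu(U_{<k})/a(U_{<k})=p_{m+k}(X)/p_m(Y)$. On the preceding event,

$$\Omega^*\ge e^{-3}\,V(Y)\,\frac{p_{m+k}(X)}{p_m(Y)}.$$

Apply Lemma A.1 to the numerator and the denominator, and the definition of the defect to $V(Y)$. The total failure probability is at most $e^{-3}+3\varepsilon_0<1/4$. ∎

**Lemma A.3.** *The procedure $V^+$ is always an estimator at horizon $m+k$. If $\mathbb P(\Omega(X)\ge e^\theta)\ge1/4$, then*

$$\mathbb P\big(\log V^+(X)\ge\theta-2r\Lambda-\log J\big)\ge1-\varepsilon_0.$$

*Proof.* The first claim follows from Lemma A.1, because $\Omega$ is an estimator.

Let $\mathcal S$ be the set of $u$ such that a rollout on $f(u)$ succeeds with probability at least $1/8$. The hypothesis gives $\mathbb P(U\in\mathcal S)\ge1/8$. Let $g(U)$ be the Hamming distance from $U$ to $\mathcal S$. The lower tail in McDiarmid's inequality gives

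$$\mathbb Eg\le\sqrt{T\log(8)/2}\le\sqrt{T\Lambda}.$$

The upper tail then gives $\mathbb P(g>r)\le e^{-2\Lambda}$.

If $g\le r$, some $e$ with $|e|\le r$ satisfies $U+e\in\mathcal S$. By linearity, $X+f(e)=f(U+e)$. The $J$ rollouts on this signal all fail with probability at most $(7/8)^J\le\exp(-2\Lambda)$. Finally, the average defining $V^+$ has at most $J(Tq)^r\le J\exp(r\Lambda)$ terms, all nonnegative. One success therefore gives the stated bound. ∎

## B. Proof of the Improvement Bound (Proposition 1)

Run $Q_i'$ on $y=f(U')$, where $U'\sim\mu^{\otimes(m+k-i)}$. The concatenation $U=(a,U')$ has law $\mu^{\otimes(m+k)}$, and the signal built in step 1 is $f(U)$. The symbol to be predicted is $U[i]$. After step 2, the state of Algorithm 2 and this symbol thus have the same joint law as

$$\Sigma_i=(X,U_{<i},\rho_0,\dots,\rho_i)\quad\text{and}\quad U[i]$$

in a guided rollout. We may therefore compute all $k$ losses on one guided rollout.

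Let $v_i(u)$ be the probability of success when the rollout is resumed from $\Sigma_i$, with $w[i]=u$ and with all later symbols drawn from the predictors. Put $\bar v_i=\sum_u\rho_i(u)v_i(u)$.

Suppose first that Algorithm 2 uses $v_i$ in place of $\hat v$. The loss at position $i$ then decreases by

$$\gamma_i=\mathbb E\log\big(1+v_i(U[i])\big)-\mathbb E\log(1+\bar v_i).$$

For $i<k-1$, the vector $\rho_{i+1}$ is computed from $X$ and $U_{<i+1}$ with a fresh seed. This is so in both the guided rollout and the resumed rollout. Hence

$$\mathbb E[\bar v_{i+1}\mid\Sigma_i,U[i]]=v_i(U[i]).$$

Jensen's inequality gives $\mathbb E\log(1+\bar v_{i+1})\le\mathbb E\log(1+v_i(U[i]))$. The sum therefore telescopes:

$$\sum_{i<k}\gamma_i\ge\mathbb E\log\big(1+v_{k-1}(U[k-1])\big)-\mathbb E\log(1+\bar v_0).$$

Now $\mathbb Ev_{k-1}(U[k-1])=\mathbb P(\Omega^*\ge e^\theta)$ and $\mathbb E\bar v_0=\mathbb P(\Omega(X)\ge e^\theta)$. Since $v\log2\le\log(1+v)\le v$ on $[0,1]$,

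$$\sum_{i<k}\gamma_i\ge\tfrac34\log2-\tfrac14>\tfrac14.$$

It remains to restore $\hat v$. Given $\Sigma_i$ and $U[i]$, each $\hat v(u)$ is an average of $64k^2$ independent Bernoulli variables of mean $v_i(u)$. Thus $\mathbb E|\hat v(u)-v_i(u)|\le1/(16k)$. The function $\log(1+v)$ is 1-Lipschitz, so each of the $2k$ logarithms changes by at most $1/(16k)$ in expectation. The total gain is at least $1/4-1/8$. ∎

## C. Proof of the Likelihood Bound (Proposition 2)

**A good schedule exists.** The initial estimator has defect 0. Suppose that stage $j$ starts at horizon $m'$ with an estimator of defect $\Gamma$. Take

$$\theta_j=\lfloor-H_{m'+k_j}-\Gamma-2B-3\rfloor.$$

By Lemma A.2, guided rollouts succeed with probability at least $3/4$ throughout the stage. Make improvements as long as ordinary rollouts succeed with probability less than $1/4$. By Proposition 1, each improvement lowers the mean loss of $Q_0,\dots,Q_{k_j-1}$ by at least $1/(8\bar k)$. Losses are nonnegative, so this stops after some number $n_j$ of improvements. By Lemma A.3, the next estimator has defect

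$$\Gamma+2B+4+2r\Lambda+\log J=\Gamma+O(\sqrt T\Lambda^{3/2}).$$

The predictor $Q$ formed in step 4 has the mean loss of the $Q_i$, and it reads at most $m'+k_j$ samples. Every position of the next stage has a larger horizon. All predictors of that stage therefore start with this same loss.

The initial loss is $\log q\le\Lambda$, so

$$\sum_j\frac{n_j}{8\bar k}\le\Lambda.$$

All defects are $O(N\sqrt T\Lambda^{3/2})=O(T^{3/4}\Lambda^{3/2})$, and all entropies are at most $T\Lambda$. Hence $|\theta_j|\le C_0T\Lambda^2$, and the list constructed is a schedule.

**Averaging.** Every schedule yields an estimator, so $V_m$ is one. There are $\exp(O(N\Lambda))$ schedules, and all values are nonnegative. Averaging thus increases the defect of the good schedule by $O(N\Lambda)$. By Lemma A.1, $\log p_m(X)\le-H_m+B$ except with probability $\varepsilon_0$. The accuracy claim follows.

**Running time.** Consider the largest worst-case cost of a call to the current estimator or to a current predictor. An improvement multiplies it by $(Tq)^{O(1)}=\exp(O(\Lambda))$. An amplification multiplies it by $J(Tq)^{r+O(1)}=\exp(O(\sqrt T\Lambda^{3/2}))$. For every schedule, the logarithm of the final cost is

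$$O\big(\bar k\Lambda^2+N\sqrt T\Lambda^{3/2}\big)=O(T^{3/4}\Lambda^2).$$

Summing over the schedules preserves this bound. ∎

## D. Proof of Optimality for SHARP (Theorem 1)

### D.1 The finite model

Mixing $\mu$ with the uniform law changes the law of $(U,X)$ by at most $\delta/4$ in TV. The same holds for the pair formed by the output and $X$. It thus suffices to prove accuracy $\delta/2$ for the mixture.

We first ignore the cap on the list size. Fix $x$ with $p_T(x)>0$, and draw all scores in advance. Let $a(w)$ be the posterior probability of the prefix $w$. By (2),

$$\mathbb Es(w)\le p_T(x)a(w),$$

and $s(u)=p_T(x)a(u)$ for complete sequences $u$.

Call $u\in\mathbb G^T$ *good* if $s(w)\ge e^{-\Delta}p_T(x)a(w)$ for all its nonempty prefixes $w$. Let $\beta$ be the posterior mass of the other sequences. The residual $X\ominus U_{<t}$ has law $p_{T-t}$, so Proposition 2 gives

$$\mathbb E\beta\le2T\varepsilon_0\le\delta/16,$$

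where the expectation includes $X$.

Let $\omega_t(w)$ be the weight after step $t$, with value zero outside the list. Given the scores, $\mathbb E\omega_t(w)\le1$, with equality if all nonempty prefixes of $w$ have positive scores. In particular, $\mathbb ES_t\le p_T(x)$.

Let $g(w)$ be the posterior mass of the good sequences that extend $w$, and set

$$G_t=\sum_{w\in\mathbb G^t}\omega_t(w)g(w).$$

Given the scores, $(G_t)$ is a martingale with $G_0=1-\beta$. If $g(w)>0$, then $g(w)/s(w)\le e^\Delta/p_T(x)$. Write $\omega$ for the weights before pruning at step $t$. The children are pruned independently, so

$$\operatorname{Var}(G_t\mid\text{past, scores})\le\sum_{w:\,g(w)>0}\frac{\omega(w)g(w)^2S_t}{Ms(w)}\le\frac{e^\Delta}{M}\,G_{t-1}\,\frac{S_t}{p_T(x)}.$$

Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E|G_t-G_{t-1}|\le\sqrt{e^\Delta/M}=\delta/(8T).$$

Let $Y=\sum_u\omega_T(u)a(u)$. The difference $Y-G_T$ is nonnegative and has conditional mean at most $\beta$ given the scores. Therefore $\mathbb E|Y-1|\le\delta/8+2\mathbb E\beta$.

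Given the scores, the algorithm returns $u$ with probability at least $\mathbb E[\omega_T(u)a(u)/Y]$, with the convention $0/0=0$. For good $u$, we have $a(u)=\mathbb E[\omega_T(u)a(u)]$. Summing the positive parts of the differences bounds the TV distance to the posterior by $\beta+\mathbb E(Y-1)_+$. After averaging over the scores and over $X$, this is at most $3\delta/16+\delta/8$.

Each pruned list has expected size at most $M$. The cap is therefore exceeded with probability at most $\delta/8$, and the total error is below $\delta/2$. The algorithm evaluates $O(qT^2M/\delta)$ scores, which gives the running time. ∎

### D.2 Real signals

Let $\eta=(\delta/\kappa T)^{C_1}$, with $C_1$ a large constant. Round the entries of $Z$ and $D$ to $\eta\mathbb Z$, obtaining $\bar Z$ and $\bar D$. Round $\sigma\xi$ to $\eta^2\mathbb Z$, obtaining $\bar E$. Put

$$\bar X=\bar D*\bar Z+\bar E,\qquad\hat X=\bar X+\zeta,$$

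where $\zeta$ has independent uniform entries in $[-\eta^2/2,\eta^2/2)$.

Two Gaussian laws of covariance $\sigma^2I$ whose means differ by $h$ are within $\|h\|/\sigma$ in TV. Averaging a scalar Gaussian density over cells of length $\eta^2$ changes its law by at most $\eta^2/\sigma$. The laws of $(Z,X)$ and $(Z,\hat X)$ are therefore within

$$\sigma^{-1}\big(\mathbb E\|D*Z-\bar D*\bar Z\|+PT\eta^2\big)\le\eta(\kappa T)^{O(1)}\le\delta/10.$$

The vectors $U[t]=(\bar Z[t]/\eta,\bar E[t]/\eta^2)\in\mathbb Z^{K+P}$ are independent and identically distributed. Condition each of them to lie in a cube of radius $(\kappa T/\delta)^{O(1)}$. By Chebyshev's inequality, the radius can be chosen so that this changes the joint law by at most $\delta/10$.

The signal $\bar X/\eta^2$ is a causal convolution of $U$ with integer matrices. Choose $\nu=(\kappa T/\delta)^{O(1)}$ larger than twice the absolute value of every possible entry of $U$ and of $\bar X/\eta^2$. Reduction modulo $\nu$ is then injective on both. This gives a finite model with $q=\nu^{K+P}$.

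In this modified model, $\hat X$ carries the same information about $Z$ as its rounding $\bar X$. A posterior sample is obtained by sampling $U$ given $\bar X$, and then drawing each $Z[t]$ from $\pi$ conditioned on its cell. We do the first step with part (i), at accuracy $\delta/2$, and return zero if it produces an impossible cell. Applying this procedure to the rounding of the actual signal gives accuracy $\delta/2+2(\delta/5)<\delta$. ∎

## E. Proof of the Bound for Long Signals (Theorem 2)

Subtract the contribution of the true $Z_{<t}$ from the window starting at $t$. What remains is an instance of (1), of length at most $R$, that is independent of $(Z_{<t},X_{<t})$. Let $\tilde Z[t]$ be the first activation returned by SHARP on this instance. By Theorem 1, its conditional law is within expected TV distance $\delta/T$ of $\mathrm{Law}(Z[t]\mid Z_{<t},X_{<t+R})$. Theorem 1 also gives the running time.

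(i) Given $X$, couple the output with an exact posterior sample, one activation at a time, using a maximal coupling as long as the two agree. The probability that they ever differ is at most the sum over $t$ of the expected TV distances between their transition laws along the exact sample. This sum is at most $e_R+\delta$.

(ii) Let $\hat Z$ be the given rule. Use the same random seeds for $\tilde Z[t]$ and $Z'[t]$, so that they coincide when $Z'_{<t}=Z_{<t}$. If $\hat Z$ is entirely correct and $Z'$ is not, then for some $t\le T-R$ we have $\hat Z_{<t}=Z_{<t}$ and $\tilde Z[t]\ne\hat Z[t]$. Since $\hat Z_{<t+1}$ is a function of $X_{<t+R}$, this event has probability at most

$$\mathbb P\big(\hat Z_{<t}=Z_{<t},\ Z[t]\ne\hat Z[t]\big)+\delta/T.$$

The events in this display are disjoint for different $t$, so the bounds sum to at most $\varepsilon+\delta$. Adding the probability $\varepsilon$ that $\hat Z$ fails completes the proof. ∎

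## F. Proof of the Lower Bound (Theorem 3)

Throughout, $d$ is large.

**A binary model.** Mark each time independently with probability $d^{-21}$. A mark is *noisy* with probability $d^{-3}$. Otherwise it is *free* or *exact* with equal probabilities.

The bit $z[t]$ is uniform at free marks and zero elsewhere. The bit $e[t]$ is zero at exact marks, Bernoulli$(1/8)$ at noisy marks, and uniform at all other times. We observe the marks and

$$y=g*z+e\pmod2,$$

where $g$ is a known filter with independent uniform bits. Each exact or noisy mark gives an equation in the earlier free bits.

**An excursion.** Let $\ell=\lceil6\log_2d\rceil$. Consider the walk that goes up at free marks and down at exact marks. We require it to perform four phases in succession:

1. It goes up $\ell$ times.
2. It reaches $d+\ell$ within $2d(d+1)$ further steps, without going below $\ell$.
3. It makes $100d^4$ steps without going below $d+\ell$, and ends at $d+\ell$.
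4. It goes down $\ell$ times.

A simple random walk from 0 reaches $d$ before $-1$ with probability $1/(d+1)$, and its mean exit time is $d$. Phase 2 therefore has probability at least $1/(2d+2)$. Phase 3 has probability $\Theta(d^{-6})$, by the asymptotics of the Catalan numbers. Altogether, the requirement has probability at least $d^{-O(1)}$.

End the signal at the last mark of phase 4, and call its length $T$. Conditionally on the requirement, the following properties hold with probability $1-o(1)$.

(a) All noisy marks fall in phase 3, their number $n$ lies in $[50d,200d]$, there are at most $d^5$ marks, and $d\le T\le d^{27}$. This follows from the inequalities of Markov and Chebyshev.

(b) All positive differences between marked times are distinct. Indeed, there are at most $d^{20}$ possible coincidences. Each is a nontrivial linear relation between the independent geometric gaps, and so has probability at most $d^{-21}$. Given such marks, the coefficients of all equations are independent uniform bits.

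(c) The exact equations are linearly independent, so their kernel $\mathcal V$ has dimension $d$. Indeed, an equation arriving at height $h\ge\ell$ lies in the span of the earlier ones with probability at most $2^{-h}$, and $d^52^{-\ell}\le1/d$.

(d) No nonzero vector of $\mathcal V$ vanishes on all free bits of phases 1 and 2. To see this, fix a later free mark, after which the walk has height $h\ge d+\ell$. Each vector whose first nonzero entry is at this mark satisfies each later exact equation independently with probability $1/2$. The expected number of such vectors in $\mathcal V$ is thus $2^{d-h}\le2^{-\ell}$. A union bound over the marks concludes.

Let $\mathcal E$ be the event that the requirement and (a)–(d) hold. It depends only on the marks and on the coefficients of the exact equations, and $\mathbb P(\mathcal E)\ge d^{-O(1)}$. By (d), on $\mathcal E$ the noisy equations restrict to independent uniform linear forms on $\mathcal V$.

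**Embedding LPN.** Draw the marks and the exact equations conditionally on $\mathcal E$, by rejection. Identify $\mathcal V$ with $\mathbb F_2^d$. Given LPN pairs $(a_i,b_i)$, draw the coefficient vector $c_i$ of the $i$-th noisy equation uniformly among those that restrict to $a_i$ on $\mathcal V$. Draw the remaining taps of $g$ uniformly.

Draw a uniform assignment $z_0$ of the free bits. At exact marks, let $y$ be the value of the equation at $z_0$. At the $i$-th noisy mark, let $y=\langle c_i,z_0\rangle+b_i$. At all other times, let $y$ be uniform.

If the pairs have secret $s$, this is exactly the binary model conditioned on $\mathcal E$, with $z=z_0+s$. Call an assignment *valid* if it satisfies all exact equations and violates at most $n/4$ noisy ones. The true $z$ is valid with probability $1-o(1)$. If the $b_i$ are uniform, Hoeffding's inequality shows that a valid assignment exists with probability at most $2^de^{-n/8}=o(1)$.

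**Passing to model (1).** Use three activation channels: an integer that encodes the mark, the bit $z[t]$, and $e[t]+2I[t]$. Here $I[t]$ is independent and uniform on $\{0,\dots,d^{C_2}-1\}$, with $C_2$ a large constant. The first output channel copies the mark. The second is $g*z+e+2I$, computed over the integers. Take $\sigma=1/d$.

Given the marks, $z$ and $e$, the second channel is within $O(T^2d^{-C_2})$ in TV of $y+2I$. The real signal can therefore be simulated from the binary observation, up to an error $o(1)$. Conversely, rounding the real signal recovers the marks and $y$, except with probability $\exp(-\Omega(d^2))$. Up to this error, both $\mathcal E$ and the validity of an assignment are determined by $g$ and the observation. Finally, $\kappa=d^{O(1)}\le T^C$ for large $C$.

Run the assumed sampler, stopping it at its time bound, and accept if its second activation channel is valid. Its guarantee holds for each fixed filter and length, and there are at most $d^{27}$ possible lengths. When the pairs have a secret, the acceptance probability is therefore at least

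$$1-o(1)-d^{27-C}/\mathbb P(\mathcal E),$$

which is $1-o(1)$ for large $C$. When the $b_i$ are uniform, it is $o(1)$. Since $T\le d^{27}$, the running time is $\exp(d^{o(1)})$. ∎
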